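\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\al}{\alpha}
\newcommand{\Fb}{\bar{F}}
\newcommand{\Gb}{\bar{G}}
\newcommand{\nb}{\bar{n}}
\newcommand{\nh}{\hat{n}}
\newcommand{\xih}{\hat{\xi}}
\newcommand{\inv}{^{-1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\tqed}{\hfill$\triangleleft$}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rnk}{rank}

\begin{document}

\title{Plant Order Identification in Continuous Time:\\ Two Proofs by Polynomial Division}
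\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two theorems by which Ghadieh and Broucke recover the order $n$ of a strictly proper SISO plant from input and output filters of order $\nb$. For $\nb \ge n$, an overparameterized model of the plant has a controllable subspace of dimension $n+\nb$. We read this number off a common denominator. For $\nb<n$, with stable plant and filters, almost every choice of $\nb$ input frequencies gives the filter state a nonsingular autocovariance. We prove this by allowing complex frequencies and placing them at poles of the plant. The second argument also replaces a step of the original proof to which we give a counterexample.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns the two rank statements behind the continuous time identification method of Ghadieh and Broucke \cite{GB26}. In that method, the input and output of a plant of unknown order $n$ drive two copies of a filter of order $\nb$. If $\nb\ge n$, the filters can be closed into a model of the plant, whose controllable subspace has dimension $n+\nb$ \cite[Theorem~6]{GB26}. If $\nb<n$ and the plant and filters are stable, then $\nb$ sinusoids excite all $2\nb$ filter states for almost all frequencies \cite[Theorem~11]{GB26}. Each statement is presented in \cite{GB26} as a main result. We prove both at full strength, by reducing each to the divisibility of one polynomial by another.

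\subsection{Literature Review}

The filters come from the adaptive observer of Kreisselmeier \cite{K77}, and the overparameterized model is due to Kreisselmeier and Lozano \cite{KL96}. Loss of excitation under overparameterization was studied in \cite{TI90}. More recently, rank loss has been used to estimate an observability index \cite{BOSSO25} and to identify the order online \cite{GB26b}.

The proof of the dimension formula in \cite{GB26} first parameterizes all models of the plant and shows that they share one controllable subspace. It then picks a model whose extra poles are simple and disjoint from the others, and runs the PBH test in three cases with the help of a cofactor expansion.

The shortest related argument we know is that of Dinh et al.\ \cite[Lemma~1]{DINH26}, for a multivariable dimension formula of Chen et al.\ \cite{CHEN26}. It is written for $\nb=n$, but it adapts to $\nb\ge n$. It describes the annihilator of the controllable subspace by a transfer function identity and performs a polynomial division in a minimal realization of the plant. Controllability, observability, and a nullity count then give the dimension of the annihilator. Also related is a discrete time rank argument in \cite{XIE25}, where the product of the plant and filter polynomials serves as an annihilating polynomial.

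For the undermodeled case, the link between spectral lines and excitation is classical \cite{BS86}, and identifiers with unmodeled dynamics were analyzed by Mason et al.\ \cite{MASON87}; we have not compared our argument with theirs. The proof in \cite{GB26} factors a matrix of frequency responses, builds a partial Sylvester matrix from three polynomials, and deduces its invertibility from the absence of common roots. That last deduction is invalid, as we show in Section~\ref{sec:examples}.

\subsection{Contributions}

Our contribution lies in the proofs. The two theorems are those of \cite{GB26}, in slightly sharper form.

Section~\ref{sec:over} treats the overmodeled case. We apply the division identity used in \cite{DINH26} to the model rather than to the plant. The dimension then appears directly as the degree of a denominator, with no realization of the plant, annihilator, rank computation, or case distinction. The same computation gives the controllable modes, which need a separate argument in \cite{GB26}. Unlike the argument of \cite{DINH26}, ours exploits the single input assumed in \cite{GB26}.

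Section~\ref{sec:under} treats the undermodeled case. The exceptional frequencies are the zeros of a polynomial, and we exhibit one complex point at which this polynomial does not vanish. Repeated poles need no special treatment.

Section~\ref{sec:order} combines the two cases, and Section~\ref{sec:examples} gives examples of exceptional frequencies. The proofs are in Section~\ref{sec:proofs}. They use no result from the papers above.

\section{Preliminaries}
\label{sec:prelim}

We write $j=\sqrt{-1}$, and $d\mid q$ when the polynomial $d$ divides $q$. A vector $v\in\CC^{\nb}$ is identified with the polynomial $v(s):=v\T S(s)$ of degree less than $\nb$, where
\[
S(s):=\begin{bmatrix}1&s&\cdots&s^{\nb-1}\end{bmatrix}\T .
\]
The controllable subspace of a single-input pair $(A,B)$ is the span of $B,AB,A^2B,\ldots$, that is, the set of vectors $q(A)B$ with $q\in\RR[s]$. The autocovariance of a signal $z$ is
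\[
R[z]:=\lim_{\tau\to\infty}\frac1\tau\int_{t_0}^{t_0+\tau}z(t)z\T(t)\,dt .
\]

We use two elementary facts. The first is Euclid's lemma: if $d\mid ab$ and $d,b$ are coprime, then $d\mid a$. The second is that the real zeros of a nonzero polynomial in $k$ variables form a Lebesgue null set in $\RR^k$.

\section{Problem Statement}
\label{sec:problem}

The plant has input $u$, output $y$, and transfer function
\begin{equation}
\label{eq:plant}
H(s)=\frac{\beta(s)}{\al(s)},
\end{equation}
where $\al,\beta\in\RR[s]$, $\al$ is monic of degree $n\ge1$, and $\deg(\beta)<n$.

\begin{assumption}
\label{assum:plant}
The polynomials in \eqref{eq:plant} have two properties.
\begin{enumerate}[label=(A\arabic*),leftmargin=*,ref=(A\arabic*)]
\item\label{as:coprime} $\al$ and $\beta$ have no common root in $\CC$.
\item\label{as:stable} All roots of $\al$ have negative real part. \tqed
\end{enumerate}
\end{assumption}

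Fix $\nb\ge1$ and a real Hurwitz polynomial $f(s)=s^{\nb}+f_{\nb-1}s^{\nb-1}+\cdots+f_0$. Let $F$ be its companion matrix, with ones on the superdiagonal and last row $(-f_0,\ldots,-f_{\nb-1})$, and let $G=(0,\ldots,0,1)\T$. The {\em observer} is
\begin{equation}
\label{eq:observer}
\dot{\xih}_1=F\xih_1+Gy,\qquad \dot{\xih}_2=F\xih_2+Gu,
\end{equation}
with state $\xih=(\xih_1,\xih_2)\in\RR^{2\nb}$. Since $(sI-F)S(s)=f(s)G$, the transfer function from $u$ to $\xih$ is
\begin{equation}
\label{eq:T}
T(s)=\frac{1}{f(s)}\begin{bmatrix}H(s)S(s)\\ S(s)\end{bmatrix}.
\end{equation}

\begin{problem}
Determine, in terms of $n$ and $\nb$, how many directions of $\RR^{2\nb}$ the input can excite. \tqed
\end{problem}

\section{Overmodeled Plant}
\label{sec:over}

Let $\nb\ge n$ and $\theta=(\theta_1,\theta_2)\in\RR^{2\nb}$. Feeding the first filter with the output $\theta\T\xi$ in place of $y$ gives the {\em overparameterized model} \cite{KL96}
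\begin{subequations}
\label{eq:model}
\begin{gather}
\dot\xi=\Fb\xi+\Gb u,\\
\Fb:=\begin{bmatrix}F+G\theta_1\T&G\theta_2\T\\0&F\end{bmatrix},\quad
\Gb:=\begin{bmatrix}0\\G\end{bmatrix}.
\end{gather}
\end{subequations}
Its controllable subspace is denoted $\cC$. The parameters that reproduce the plant form the set
\[
\cP:=\{\theta\in\RR^{2\nb} : \theta\T(sI-\Fb)\inv\Gb=H(s)\}.
\]
This set is nonempty. Indeed, the model has transfer function $\theta_2/(f-\theta_1)$, so one may take $\theta_1=f-s^{\nb-n}\al$ and $\theta_2=s^{\nb-n}\beta$.

The first main result contains \cite[Theorem~6]{GB26}.

\begin{theorem}
\label{thm:over}
Suppose \ref{as:coprime} holds, $\nb\ge n$, and $\theta\in\cP$. For every $q\in\RR[s]$,
\begin{equation}
\label{eq:minpoly}
q(\Fb)\Gb=0\iff \al f\mid q .
\end{equation}
The vectors $\Fb^k\Gb$, $0\le k<n+\nb$, are a basis of $\cC$. In particular, $\dim(\cC)=n+\nb$. \tqed
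\end{theorem}

Proposition~5(i) and Corollary~7 of \cite{GB26} follow from it.

\begin{corollary}
\label{cor:modes}
Under the hypotheses of Theorem~\ref{thm:over}, $\cC$ is the same for all $\theta\in\cP$. Counted with multiplicity, the controllable modes of \eqref{eq:model} are the roots of $\al f$, and the uncontrollable modes are the roots of the polynomial $\delta=(f-\theta_1)/\al$. \tqed
\end{corollary}

\begin{remark}
In classical language, \eqref{eq:minpoly} says that $\al f$ is the minimal polynomial of the vector $\Gb$ \cite[Ch.~VII]{G59}. The underlying principle, that a single-input transfer function has minimal order equal to the degree of its least common denominator, is standard in realization theory \cite{KAILATH80}. We do not assume it, since the part we need is the single identity \eqref{eq:division}. \tqed
\end{remark}

\section{Undermodeled Plant}
\label{sec:under}

When $\nb<n$, the fraction $\theta_2/(f-\theta_1)$ cannot equal a plant of order $n$, so we study the observer itself. A {\em multisine with $N$ frequencies} is an input
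\begin{equation}
\label{eq:multisine}
u(t)=\sum_{i=1}^N a_i\cos(\omega_it+\varphi_i)
\end{equation}
with distinct $\omega_i>0$, real amplitudes $a_i\ne0$, and arbitrary phases. To $\omega=(\omega_1,\ldots,\omega_N)$ and $v=(v_1,v_2)\in\CC^{2\nb}$ we attach the polynomials
\begin{equation}
\label{eq:wp}
w:=\prod_{i=1}^N(s^2+\omega_i^2),\quad p_v:=v_1\beta+v_2\al .
\end{equation}
By \eqref{eq:T}, $v\T T=p_v/(\al f)$. The initial conditions of the plant and observer are arbitrary from here on. The following routine reduction also appears within the proof in \cite{GB26}.

\begin{lemma}
\label{lem:kernel}
Suppose \ref{as:stable} holds and $u$ is given by \eqref{eq:multisine}. For any $\nb\ge1$, $R[\xih]$ exists, and $v\in\RR^{2\nb}$ lies in its kernel if and only if $w\mid p_v$. \tqed
\end{lemma}

The second main result contains \cite[Theorem~11]{GB26}.

\begin{theorem}
\label{thm:under}
Suppose Assumption~\ref{assum:plant} holds and $1\le\nb\le n$. There is a nonzero real polynomial $\Delta$ in $\nb$ variables, determined by $\al$, $\beta$, and $\nb$, such that for every multisine with $\nb$ frequencies,
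\[
\rnk(R[\xih])=2\nb\iff\Delta(\omega)\ne0 .
\]
In particular, the rank is $2\nb$ for Lebesgue almost every $\omega$. \tqed
\end{theorem}

Thus the rank is full with probability one whenever the frequencies are drawn from a distribution with a density. The exceptional set does not depend on $f$, the amplitudes, or the phases.

\begin{remark}
Proving generic invertibility by evaluating a determinant at one point is a familiar device, used for example in the analysis of instrumental variable methods \cite{SS83}. What matters here is the choice of the point. The roots of $w$ come in pairs $\pm j\omega_i$. We put one member of each pair at a pole of the plant, and stability keeps the other member away from all poles. \tqed
\end{remark}

\section{Model Order Assignment}
\label{sec:order}

With enough frequencies, there is no exceptional set.

\begin{corollary}
\label{cor:all}
Suppose Assumption~\ref{assum:plant} holds and $u$ is a multisine with $N\ge(n+\nb)/2$ frequencies. Then
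\[
\rnk(R[\xih])=\nb+\min\{n,\nb\}.
\]
If $\nb\ge n$, then also $\Img(R[\xih])=\cC$. \tqed
\end{corollary}

Now run experiments for $\nb=1,2,\ldots$ with $N=\nb$, and record $\nh:=\rnk(R[\xih])-\nb$. Theorem~\ref{thm:under} covers $\nb<n$ and Corollary~\ref{cor:all} covers $\nb\ge n$. For almost all frequencies, the recorded values are therefore $1,2,\ldots,n,n,\ldots$, and the first repeated value is the plant order. This justifies the stopping rule of \cite[Algorithm~1]{GB26} when ranks are known exactly. We do not address their estimation from finite or noisy records.

\section{Examples}
\label{sec:examples}

\subsection{Coprimeness Does Not Suffice}

The proof of \cite[Theorem~11]{GB26} concludes that $R[\xih]$ is nonsingular once $\al$, $\beta$, and $w$ are pairwise coprime. It is written out for $\nb<n<2\nb$. Take $n=3$, $\nb=N=2$, $\omega=(1,2)$, and
\[
\al=(s+1)^3,\qquad \beta=11s^2+8s+7 .
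\]
The roots of $\al$, $\beta$, and $w$ have real parts $-1$, $-4/11$, and $0$, respectively. So Assumption~\ref{assum:plant} holds and the three polynomials are pairwise coprime. However,
\[
\beta+(s-3)\al=s^4+5s^2+4=w .
\]
The partial Sylvester matrix of \cite{GB26}, whose rows are the coefficients of $\beta,s\beta,\al,s\al,w$, is thus singular. By Lemma~\ref{lem:kernel}, so is $R[\xih]$, with null vector $(1,0,-3,1)$. The example contradicts that step of the proof, but not the theorem, which allows exceptional frequencies.

\subsection{An Exceptional Experiment}

The plant simulated in \cite[Section~8.1]{GB26} has $\al=s^3+6s^2+11s+6$ and $\beta=6s^2$. Here
\[
11\al-10\beta=(11s+6)(s^2+11).
\]
The experiment with $\nb=1$ and the single frequency $\sqrt{11}$ therefore gives rank one and $\nh=0$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:over}}

Let $X=(X_1,X_2):=(sI-\Fb)\inv\Gb$. Since $\theta\T X=H$, the equation $(sI-\Fb)X=\Gb$ reads
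\[
(sI-F)X_1=GH,\qquad (sI-F)X_2=G .
\]
Hence $X$ is the vector $T$ of \eqref{eq:T}.

For any $q\in\RR[s]$, the matrix $q(s)I-q(\Fb)$ is divisible by $sI-\Fb$, because each $s^kI-\Fb^k$ is. So for some polynomial vector $P$,
\begin{equation}
\label{eq:division}
q(s)T(s)=P(s)+(sI-\Fb)\inv q(\Fb)\Gb .
\end{equation}
The last term is strictly proper, so it is polynomial only when it is zero. Using this, then \eqref{eq:T}, and then \ref{as:coprime} with Euclid's lemma, we get
\begin{align*}
q(\Fb)\Gb=0
&\iff qT\text{ is polynomial}\\
&\iff \frac qf,\ \frac qf\cdot\frac\beta\al\text{ are polynomials}\\
&\iff \al f\mid q .
\end{align*}
Thus the vectors $\Fb^k\Gb$ with $k<\deg(\al f)=n+\nb$ are independent. They span $\cC$, since $q(\Fb)\Gb$ is unchanged when $q$ is reduced modulo $\al f$.

\subsection{Proof of Corollary~\ref{cor:modes}}

The identity $(sI-\Fb)\inv\Gb=T$ gives, for large $|s|$,
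\begin{equation}
\label{eq:series}
T(s)=\sum_{k\ge0}\Fb^k\Gb\,s^{-k-1}.
\end{equation}
Since $T$ does not involve $\theta$, neither does $\cC$. In the basis of Theorem~\ref{thm:over}, the restriction of $\Fb$ to $\cC$ is a companion matrix of $\al f$. The characteristic polynomial of the block triangular matrix $\Fb$ is $(f-\theta_1)f$. Dividing by $\al f$ leaves $\delta$ as the characteristic polynomial of the map induced on $\RR^{2\nb}/\cC$.

\subsection{Proof of Lemma~\ref{lem:kernel}}

Because $\al f$ is Hurwitz, $v\T\xih$ is an exponentially decaying term plus sinusoids of frequencies $\omega_i$ and amplitudes $|a_i\,v\T T(j\omega_i)|$. The decaying term and the products of sinusoids of different frequencies average to zero. Hence $R[\xih]$ exists and
\[
v\T R[\xih]v=\frac12\sum_{i=1}^N a_i^2
\left|\frac{p_v(j\omega_i)}{\al(j\omega_i)f(j\omega_i)}\right|^2 .
\]
As $R[\xih]$ is symmetric and positive semidefinite, $R[\xih]v=0$ if and only if $p_v(j\omega_i)=0$ for all $i$. Since $p_v$ is real and the $2N$ numbers $\pm j\omega_i$ are distinct, this is equivalent to $w\mid p_v$.

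\subsection{Proof of Theorem~\ref{thm:under}}

Here $w$ has degree $2\nb$. Let $Q(\omega)$ be the $2\nb\times2\nb$ matrix that sends $v$ to the coefficients of the remainder of $p_v$ modulo $w$. Since $w$ is monic, long division only adds, subtracts, and multiplies coefficients. So the entries of $Q$ are real polynomials in $\omega$, and they describe the remainder for complex $\omega$ and $v$ as well. Put $\Delta:=\det Q$. Lemma~\ref{lem:kernel} gives the stated equivalence, and it remains to find one $\omega\in\CC^{\nb}$ with $\Delta(\omega)\ne0$.

List the roots of $\al$ with multiplicity as $\lambda_1,\ldots,\lambda_n$, and take $\omega_i=j\lambda_i$ for $i\le\nb$. Then $w=d_1d_2$, where
\[
d_1:=\prod_{i=1}^{\nb}(s-\lambda_i),\qquad d_2:=\prod_{i=1}^{\nb}(s+\lambda_i).
\]
Suppose $Q(\omega)v=0$, that is,
\[
d_1d_2\mid v_1\beta+v_2\al .
\]
The factor $d_1$ divides $\al$, so it is coprime to $\beta$ by \ref{as:coprime}. Hence $d_1\mid v_1$, and $v_1=0$ because $\deg(v_1)<\nb$. Now $d_2\mid v_2\al$. By \ref{as:stable}, the roots of $d_2$ have positive real part, so $d_2$ is coprime to $\al$. Hence $d_2\mid v_2$, and $v_2=0$ as well.

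Thus $Q(\omega)$ is invertible. The polynomial $\Delta$ is therefore nonzero, and its real zeros form a null set.

\subsection{Proof of Corollary~\ref{cor:all}}

Since $\deg(p_v)<n+\nb\le\deg(w)$, Lemma~\ref{lem:kernel} shows that $R[\xih]v=0$ if and only if $p_v=0$. If $\nb<n$, then $p_v=0$ forces $\al\mid v_1$ by \ref{as:coprime}, so $v_1=0$ and then $v_2=0$. If $\nb\ge n$, pick $\theta\in\cP$. The condition $p_v=0$ means $v\T T=0$, which by \eqref{eq:series} means $v\in\cC^\perp$. Hence $\Img(R[\xih])=\cC$, and Theorem~\ref{thm:over} gives the rank.

\section{Conclusion}

Both theorems follow from the transfer function \eqref{eq:T} and Euclid's lemma. Its least common denominator $\al f$ gives the dimension and the modes of the controllable subspace. Its numerators, tested at poles of the stable plant and at their negatives, give full excitation for almost all frequencies in the undermodeled case. The arguments determine exact ranks only. A lower bound on the smallest nonzero singular value of the autocovariance, as a numerical rank test requires, would need further work.

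\end{document}
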